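\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{cite}

\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\bone}{\boldsymbol{1}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\mE}{\mathrm{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}

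\title{Geometric Convergence of Reshaped Wirtinger Flow\\ via Jensen's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit reshaped Wirtinger flow (RWF), which reconstructs $\bx\in\bbR^n$ from
the magnitudes $y_i=|\ba_i^T\bx|$, $i=1,\ldots,m$. Zhang, Zhou, Liang and Chi
\cite{ZZLC} proved that, for Gaussian $\ba_i$ and $m\ge c_0n$, RWF converges
geometrically except with probability exponentially small in $m$. We give a short,
self-contained proof of this theorem, including the spectral initialization. The
error caused by a wrong sign is discontinuous in the iterate, but it lies below a
convex hinge function with a small second moment. A convex function is bounded by
its averages over balls, so a uniform estimate follows from Jensen's inequality and
Markov's inequality. The resulting lemma is applied once to the initialization and
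once to the gradient loop. The proof needs no covering net, no union bound over
subsets of measurements, no numerical integration and no theorem on random matrices.
It covers every step size $\mu\in(0,2)$, with universal constants for $\mu\le1$.
\end{abstract}

\section{Introduction}

Detectors in crystallography and diffraction imaging record the magnitude of a wave
and lose its phase. Reconstructing an object from such data is the task of phase
retrieval. Its standard real-valued random model is the following.

\begin{problem}\label{pb:main}
Let $\bx\in\bbR^n$ be fixed, and let $\ba_1,\ldots,\ba_m$ be independent
$\cN(\bzero,\bI)$ vectors. Given these vectors and the numbers
\begin{equation}
y_i=|\ba_i^T\bx|,\qquad i=1,\ldots,m,
\end{equation}
find $\bx$ up to its sign.
\end{problem}

A successful family of algorithms starts from a spectral estimate and refines it by
gradient steps on a nonconvex loss. \emph{Wirtinger flow} \cite{CLS} does so with a
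quartic loss and $\cO(n\log n)$ measurements. \emph{Truncated Wirtinger flow}
\cite{CC} reaches $\cO(n)$ measurements by discarding atypical terms of the gradient.
\emph{Reshaped Wirtinger flow} (RWF) \cite{ZZLC} uses the amplitude loss
\begin{equation}\label{eq:loss}
\ell(\bz):=\frac1{2m}\sum_{i=1}^m\big(|\ba_i^T\bz|-y_i\big)^2 .
\end{equation}
The main theorem of \cite{ZZLC} says that, for this loss, $\cO(n)$ measurements give
geometric convergence with every term of the gradient kept.

The reason is easy to describe. If $\ba_i^T\bz$ and $\ba_i^T\bx$ had the same sign
for all $i$, then RWF would be gradient descent for linear least squares. The work
lies in bounding the contribution of the wrong signs. The bound has to hold for all
$\bz$ near $\bx$ at once, because the iterates depend on the data. Since this
contribution is discontinuous in $\bz$, the usual covering argument does not apply
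directly. The purpose of this paper is to show that convexity removes this
difficulty.

\subsection{Our Contribution}

We reprove \cite[Theorem 1]{ZZLC} for the same algorithm, with the same order of
sample size and the same form of failure probability. The main points are these.

\begin{itemize}
\item The error due to a wrong sign has a \emph{convex} majorant. With $\bh=\bz-\bx$,
\[
\big|\ba_i^T\bx-y_i\sgn(\ba_i^T\bz)\big|\le 2\big(2|\ba_i^T\bh|-y_i\big)_+ .
\]

\item Convexity gives uniformity. On the unit ball of $\bbR^n$, a nonnegative convex
function is at most $2^n$ times its average over the ball of radius $2$. Applied to
the exponential in a Chernoff bound, this yields a covariance estimate that tolerates
errors with a convex majorant (Lemma~\ref{lem:main}).

\item Both stages of RWF are instances of that estimate. In the gradient loop the
errors are the wrong signs. In the initialization they come from the data-dependent
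truncation levels. Outside Lemma~\ref{lem:main}, the only concentration needed is a
Chernoff bound for two scalar averages.
\end{itemize}

The argument also covers the step size $\mu=0.8$ that \cite{ZZLC} recommends in
practice, whereas the proof there requires $\mu<0.37$. We do not optimize constants.
In particular, we work in a neighborhood of small constant relative radius. The
intermediate lemmas of \cite{ZZLC} have the explicit radius $1/10$, a value that does
not enter the statement of the theorem.

\subsection{Connection to Related Work}

One way to treat the wrong signs is to \emph{smooth} them. The original proof
\cite{ZZLC} observes that a wrong sign forces $|\ba_i^T\bx|\le|\ba_i^T\bh|$, which is
our starting point too. It then passes to a Lipschitz approximation of the
corresponding cutoff and evaluates a bivariate Gaussian integral numerically.
Uniformity comes from Bernstein's inequality, a net, and a bound for rank-two matrices
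from \cite{CC}. The least-squares part and the initialization rely on further random
matrix theorems. Hand, Leong and Voroninski \cite{HLV} also use Lipschitz
approximations, together with the pseudo-Lipschitz concentration theorem of
\cite{DRZ}, to obtain uniform concentration of a discontinuous matrix-valued function.

Another way is to \emph{count} them, as in the work of Waldspurger on alternating
projections \cite[Lemma 3.3]{Wal} and of Tan and Vershynin on the Kaczmarz method
\cite[Section 5]{TV}. Adapted to RWF, this is the shortest earlier route that we know.
One shows that few signs can be wrong, bounds the norms of all submatrices with that
few rows simultaneously, and invokes the bounds on the extreme singular values of a
Gaussian matrix. The initialization then needs its own matrix concentration argument.
Here a single lemma replaces these four ingredients, and its proof is about as long as
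a proof of the singular value bounds alone.

The local estimate in Proposition~\ref{prop:grad} is of a known type. Soltanolkotabi
\cite{Sol} proved local contraction with step size $1$ directly, without the
regularity condition used in \cite{CLS,CC,ZZLC}. Inequality \eqref{eq:grad} with
$\theta=1/2$, and the deduction of the rate $1-\mu/2$ from it, appear in \cite{HLV}.
Our last step follows that deduction. Related inequalities are studied in \cite{CDXY}
as restricted approximate invertibility conditions. These works go beyond our setting
in various directions, such as noise, constraints and uniformity in $\bx$.

Averaging an exponential moment over the parameter is the PAC-Bayesian method, used
for covariance matrices by Audibert and Catoni \cite{AC} and by Oliveira \cite{Oli}.
The closest precedent for Lemma~\ref{lem:main} is due to Zhivotovskiy
\cite[Proposition 2]{Zhi}, who proves the standard sample covariance bound by averaging
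a bilinear form over a product of two balls. We use the same averaging. What we add is
that it applies equally to separately convex functions, and that both discontinuities
in RWF have majorants of this kind with small mean.

\subsection{Paper Organization and Notations}

Section~\ref{sec:rwf} recalls the algorithm, states the lemma and its two
consequences, and derives the theorem. Section~\ref{sec:conclusion} contains closing
remarks. The three appendices prove the lemma and the two consequences.

We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, $\|\cdot\|_1$ for
the $\ell_1$ norm, and $\cB$ for the closed unit ball of $\bbR^n$. We set
$s_+:=\max\{s,0\}$, $\sgn(0):=0$ and
$\dist(\bz,\bx):=\min\{\|\bz-\bx\|,\|\bz+\bx\|\}$. Inside expectations and
probabilities, $\ba\sim\cN(\bzero,\bI)$ and $\xi\sim\cN(0,1)$. An event holds
\emph{with high probability} if it has probability at least $1-c_1\exp(-c_2m)$
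whenever $m\ge c_0n$. Here $c_0,c_1,c_2>0$ may depend on the scalar parameters fixed
in the statement, but never on $m$, $n$ or $\bx$. The intersection of two such events
again holds with high probability.

\section{Reshaped Wirtinger Flow}\label{sec:rwf}

The update direction of RWF is
\begin{equation}\label{eq:direction}
\nabla\ell(\bz):=\frac1m\sum_{i=1}^m\big(\ba_i^T\bz-y_i\sgn(\ba_i^T\bz)\big)\ba_i ,
\end{equation}
which is the gradient of \eqref{eq:loss} wherever no $\ba_i^T\bz$ vanishes. The full
method is Algorithm~\ref{alg:rwf}. Its thresholds are $\alpha_l=1$ and $\alpha_u=5$,
as in \cite{ZZLC}. The proof works unchanged for any fixed $1\le\alpha_l<\alpha_u$,
with constants depending on them.

\begin{algorithm}[ht]
\caption{Reshaped Wirtinger Flow \cite{ZZLC}}\label{alg:rwf}
\textbf{Input}: $(\ba_i,y_i)$ for $i=1,\ldots,m$, and a step size $\mu$.\\
\textbf{Initialization}: Compute
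\[
\lambda_0:=\frac{\frac1m\sum_{i=1}^my_i}{\frac1{mn}\sum_{i=1}^m\|\ba_i\|_1},
\qquad
\bY:=\frac1m\sum_{i=1}^my_i\bone_{\{\alpha_l\lambda_0<y_i<\alpha_u\lambda_0\}}\ba_i\ba_i^T .
\]
Take a leading unit eigenvector $\tilde\bz$ of $\bY$ and set
$\bz^{(0)}:=\lambda_0\tilde\bz$.\\
\textbf{Gradient loop}: For $t=0,1,\ldots$, set
$\bz^{(t+1)}:=\bz^{(t)}-\mu\nabla\ell(\bz^{(t)})$.
\end{algorithm}

If $\bx=\bzero$, then every iterate is $\bzero$. Multiplying $\bx$ by a positive number
multiplies $\lambda_0$, $\bY$ and all the iterates by that number. We therefore assume
$\|\bx\|=1$ in the proofs.

\subsection{Covariance Bound with Convex Errors}

Both stages of Algorithm~\ref{alg:rwf} involve vectors $\frac1m\sum_ib_i\ba_i$ in which
$b_i$ is close to a weighted linear measurement $g(\ba_i)\ba_i^T\bu$. The next lemma
controls all such vectors at once.

\begin{lemma}\label{lem:main}
Fix $0<\epsilon\le1\le L$. Let $g:\bbR^n\to[0,L]$ and
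$r:\bbR^n\times\bbR^n\to[0,\infty)$ be deterministic Borel functions. Suppose that $r$
is convex in its second argument and that
\begin{equation}\label{eq:hyp}
r(\ba,\bu)\le L|\ba^T\bu|\quad\text{for all }\ba,\bu,
\qquad
\mE\big[r(\ba,\bu)^2\big]\le\epsilon^2\quad\text{for all }\bu\in2\cB .
\end{equation}
Put $\bS:=\mE[g(\ba)\ba\ba^T]$. Then, with probability at least
$1-4^n\exp\big(-m\epsilon^2/(64L)^2\big)$, and hence with high probability,
\begin{equation}\label{eq:main}
\Big\|\frac1m\sum_{i=1}^mb_i\ba_i-\bS\bu\Big\|\le3\epsilon
\end{equation}
holds simultaneously for all $\bu\in\cB$ and all real $b_1,\ldots,b_m$ satisfying
\begin{equation}\label{eq:admissible}
\big|b_i-g(\ba_i)\ba_i^T\bu\big|\le r(\ba_i,\bu),\qquad i=1,\ldots,m .
\end{equation}
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:lemma}.
\end{proof}

With $g=1$ and $r=0$, this is the familiar bound on
$\|\frac1m\sum_i\ba_i\ba_i^T-\bI\|$. In general, the numbers $b_i$ may depend on $\bu$
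and on the whole sample in any way. Only the bound $r$ has to be convex.

\subsection{Initialization via Spectral Method}

The summands of $\bY$ are dependent, because they share the truncation levels
$\alpha_l\lambda_0$ and $\alpha_u\lambda_0$. However, replacing $\lambda_0$ by
$\|\bx\|$ affects only the measurements that lie in two short intervals. We treat this
change as the error in \eqref{eq:admissible}, and recover the initialization guarantee
of \cite{ZZLC}.

\begin{proposition}\label{prop:init}
For each $\delta\in(0,1)$, with high probability
$\dist(\bz^{(0)},\bx)\le\delta\|\bx\|$.
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:init}.
\end{proof}

\subsection{Gradient Loop and Why Wrong Signs are Harmless}

For all real $p$ and $q$,
\begin{equation}\label{eq:hinge}
\big|p-|p|\sgn(p+q)\big|\le2\big(2|q|-|p|\big)_+ .
\end{equation}
Indeed, if $|q|<|p|$, then $p+q$ has the sign of $p$ and the left side vanishes. If
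$|q|\ge|p|$, then the left side is at most $2|p|\le2(2|q|-|p|)$.

Take $p=\ba_i^T\bx$ and $q=\ba_i^T(\bz-\bx)$. The left side of \eqref{eq:hinge} is then
the gap between the $i$th coefficient in \eqref{eq:direction} and its least-squares
counterpart $q$. The right side is convex in $q$, and it vanishes unless
$|p|<2|q|$, which is unlikely for $\bz$ near $\bx$. Lemma~\ref{lem:main} turns these
two facts into the following uniform bound.

\begin{proposition}\label{prop:grad}
For each $\theta\in(0,1)$ there is $\delta\in(0,1)$, depending only on $\theta$, such
that with high probability
\begin{equation}\label{eq:grad}
\|\nabla\ell(\bz)-(\bz-\bx)\|\le\theta\|\bz-\bx\|
\quad\text{for all $\bz$ with }\|\bz-\bx\|\le\delta\|\bx\| .
\end{equation}
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:grad}.
\end{proof}

\subsection{Geometric Convergence of RWF}

The two propositions combine to give the convergence theorem.

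\begin{theorem}\label{th:main}
Fix $\theta\in(0,1)$ and let $\mu_0:=2/(1+\theta)$. There are $\nu\in(0,1)$ and
$c_0,c_1,c_2>0$, depending only on $\theta$, with the following property. For any given
$\bx\in\bbR^n$ in Problem~\ref{pb:main} and any $m\ge c_0n$, with probability at least
$1-c_1\exp(-c_2m)$, the iterates of Algorithm~\ref{alg:rwf} satisfy
\begin{equation}\label{eq:rate}
\dist(\bz^{(t)},\bx)\le\nu(1-\rho)^t\|\bx\|
\quad\text{for all $t\ge0$ and all }\mu\in(0,\mu_0),
\end{equation}
where $\rho:=1-|1-\mu|-\theta\mu\in(0,1)$.
\end{theorem}

\begin{proof}
Take $\delta$ from Proposition~\ref{prop:grad}, and work on the event where both
propositions hold with this $\delta$. The map $\nabla\ell$ is odd, so changing the sign
of $\bz^{(0)}$ changes the sign of every iterate and leaves $\dist(\bz^{(t)},\bx)$ as it
is. We may thus assume $\|\bz^{(0)}-\bx\|\le\delta$. Whenever $\bh=\bz-\bx$ has norm at
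most $\delta$, inequality \eqref{eq:grad} gives
\[
\|\bz-\mu\nabla\ell(\bz)-\bx\|
\le|1-\mu|\,\|\bh\|+\mu\|\nabla\ell(\bz)-\bh\|
\le(1-\rho)\|\bh\| .
\]
By induction, the iterates stay within distance $\delta$ of $\bx$, and \eqref{eq:rate}
holds with $\nu=\delta$.
\end{proof}

Taking $\theta=1/2$ gives \cite[Theorem 1]{ZZLC}, with $\mu_0=4/3$ and universal
$\nu,c_0,c_1,c_2$. Then $\rho=\mu/2$ for $\mu\le1$, so the step size $0.8$ gives the
factor $1-\rho=0.6$. The statement in \cite{ZZLC} lists $\rho$ among the universal
constants. This must be read with the step size held fixed, since each $\bz^{(t)}$
tends to $\bz^{(0)}$ as $\mu\to0$. The proof there likewise gives $\rho$ of order
$\mu$.

Taking $\theta$ small shows that any fixed $\mu\in(0,2)$ is admissible once $m/n$ is
large enough. The factor $1-\rho$ then approaches $|1-\mu|$, the factor of gradient
descent on $\frac12\|\bz-\bx\|^2$.

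\section{Conclusion}\label{sec:conclusion}

We derived the convergence theorem for RWF from one lemma, which rests on Jensen's
inequality and a Chernoff bound. The wrong signs and the moving truncation levels enter
only through convex upper bounds, so their discontinuities play no role. We have not
treated the results of \cite{ZZLC} on noisy measurements and incremental updates. It
would be interesting to see which other algorithms with discontinuous updates admit a
convex error bound of the form \eqref{eq:admissible}.

\appendix
\bigskip
\noindent{\LARGE\textbf{Appendix}}
\medskip

We begin with the standard estimate behind Chernoff bounds. If a random variable $X$
satisfies $\mE[e^{|X|/K}]\le2$, then
\begin{equation}\label{eq:mgf}
\mE[e^{\tau X}]\le\exp\big(\tau\mE[X]+K^2\tau^2\big)\qquad\text{for }|\tau|\le1/K .
\end{equation}
To see this, compare power series to get
$e^{\tau X}\le1+\tau X+K^2\tau^2(e^{|X|/K}-1)$, take expectations, and use
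$1+s\le e^s$. We also use the value $\mE[e^{\xi^2/4}]=\sqrt2$.

\section{Proof of Lemma~\ref{lem:main}: Covariance Bound with Convex Errors}
\label{app:lemma}

Define
\[
f(\ba,\bu,\bv):=g(\ba)(\ba^T\bu)(\ba^T\bv)-\bv^T\bS\bu+r(\ba,\bu)\,|\ba^T\bv| .
\]
This function is convex in $\bu$ for fixed $\bv$, and convex in $\bv$ for fixed $\bu$.
Under \eqref{eq:admissible},
\[
\bv^T\Big(\frac1m\sum_{i=1}^mb_i\ba_i-\bS\bu\Big)\le\frac1m\sum_{i=1}^mf(\ba_i,\bu,\bv).
\]
It therefore suffices to bound the right side by $3\epsilon$ for all $\bu,\bv\in\cB$.
Put $K:=32L$, $\tau:=\epsilon/(2K^2)\le1/K$, and
\[
\Phi(\bu,\bv):=\exp\Big(\tau\sum_{i=1}^mf(\ba_i,\bu,\bv)\Big).
\]

\paragraph{A fixed pair.}
Let $\bu,\bv\in2\cB$ and $X:=f(\ba,\bu,\bv)$. The first two terms of $f$ cancel in
expectation, so $\mE[X]\le2\epsilon$ by \eqref{eq:hyp} and the Cauchy--Schwarz
inequality. Since $\|\bS\|\le L$, we also have
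\[
|X|\le2L|\ba^T\bu||\ba^T\bv|+4L\le L\big((\ba^T\bu)^2+(\ba^T\bv)^2+4\big).
\]
Both $\ba^T\bu$ and $\ba^T\bv$ are centered Gaussian variables of variance at most $4$.
By Cauchy--Schwarz again,
$\mE[e^{|X|/K}]\le e^{1/8}\,\mE[e^{\xi^2/4}]=e^{1/8}\sqrt2<2$.
Now \eqref{eq:mgf} and independence give
\begin{equation}\label{eq:fixed}
\mE[\Phi(\bu,\bv)]\le\exp\big(m(2\epsilon\tau+K^2\tau^2)\big).
\end{equation}

\paragraph{All pairs.}
Let $Z$ be the average of $\Phi$ over $2\cB\times2\cB$ with respect to Lebesgue measure,
and let $\bu,\bv\in\cB$. The function $\Phi$ is positive and convex in each argument. By
Jensen's inequality, applied to one argument at a time, $\Phi(\bu,\bv)$ is at most the
average of $\Phi$ over $(\bu+\cB)\times(\bv+\cB)$. This set lies in $2\cB\times2\cB$ and
occupies the fraction $4^{-n}$ of its volume. Hence
\begin{equation}\label{eq:jensen}
\Phi(\bu,\bv)\le4^nZ\qquad\text{for all }\bu,\bv\in\cB .
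\end{equation}
By Tonelli's theorem, $\mE[Z]$ is at most the right side of \eqref{eq:fixed}. Markov's
inequality then yields
\[
\bbP\big\{4^nZ>e^{3\epsilon\tau m}\big\}
\le4^n\exp\big(m(K^2\tau^2-\epsilon\tau)\big)
=4^n\exp\Big(-\frac{m\epsilon^2}{(64L)^2}\Big).
\]
Outside this event, \eqref{eq:jensen} gives
$\frac1m\sum_if(\ba_i,\bu,\bv)\le3\epsilon$ for all $\bu,\bv\in\cB$. \qed

\section{Proof of Proposition~\ref{prop:init}: Accuracy of Initialization}
\label{app:init}

Write $w_\lambda(y):=y\bone_{\{\alpha_l\lambda<y<\alpha_u\lambda\}}$, and take
$g(\ba):=w_1(|\ba^T\bx|)$ and $L:=2\alpha_u$. The component of $\ba$ orthogonal to $\bx$
is independent of $\ba^T\bx$, so
\[
\bS=\beta_0\bI+\beta\bx\bx^T,\qquad
\beta_0:=\mE[w_1(|\xi|)],\qquad
\beta:=\mE[(\xi^2-1)w_1(|\xi|)] .
\]
Here $\beta>0$ because $\alpha_l\ge1$. Set $\epsilon:=\min\{1,\beta\delta^2/48\}$.

For $0<\eta\le\delta/2$, define
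\[
J:=\big\{\alpha\lambda:\ \alpha\in\{\alpha_l,\alpha_u\},\ |\lambda-1|\le\eta\big\},
\qquad
r(\ba,\bu):=L|\ba^T\bu|\bone_{\{|\ba^T\bx|\in J\}} .
\]
The function $r$ is convex in $\bu$. For $\bu\in2\cB$ we have $\mE[(\ba^T\bu)^4]\le48$,
so Cauchy--Schwarz gives
$\mE[r(\ba,\bu)^2]\le L^2\big(48\,\bbP\{|\xi|\in J\}\big)^{1/2}$. This tends to $0$ with
$\eta$. Fix $\eta$, depending only on $\delta$, so that \eqref{eq:hyp} holds.

\paragraph{The norm.}
The numerator and the denominator of $\lambda_0$ are averages of $m$ and of $mn$
independent copies of $|\xi|$, respectively. Since
$\mE[e^{|\xi|/2}]\le\mE[e^{(1+\xi^2)/4}]<2$, estimate \eqref{eq:mgf} applies to $|\xi|$
with $K=2$. Let $s:=\eta/4$, take $\tau=\pm s/8$, and use Markov's inequality. With
probability at least $1-4e^{-ms^2/16}$, both averages lie within $s$ of
$\mE|\xi|=\sqrt{2/\pi}$. In that case
\begin{equation}\label{eq:norm}
|\lambda_0-1|\le\frac{2s}{\sqrt{2/\pi}-s}\le\eta .
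\end{equation}

\paragraph{The direction.}
With high probability, \eqref{eq:norm} and the conclusion of Lemma~\ref{lem:main} both
hold. Then $w_{\lambda_0}$ and $w_1$ agree outside $J$ and differ by at most $L$ on $J$.
So for every $\bu\in\cB$ the numbers $b_i:=w_{\lambda_0}(y_i)\ba_i^T\bu$ satisfy
\eqref{eq:admissible}. Since $\frac1m\sum_ib_i\ba_i=\bY\bu$, inequality \eqref{eq:main}
says that $\|\bY-\bS\|\le3\epsilon$. As $\tilde\bz$ is a leading unit eigenvector of
$\bY$,
\[
\beta_0+\beta(\tilde\bz^T\bx)^2+3\epsilon
\ge\tilde\bz^T\bY\tilde\bz
\ge\bx^T\bY\bx
\ge\beta_0+\beta-3\epsilon .
\]
It follows that
\[
\dist^2(\tilde\bz,\bx)=2-2|\tilde\bz^T\bx|\le2-2(\tilde\bz^T\bx)^2
\le\frac{12\epsilon}{\beta}\le\frac{\delta^2}4 .
\]
Therefore $\dist(\bz^{(0)},\bx)\le|\lambda_0-1|+\dist(\tilde\bz,\bx)\le\delta$. \qed

\section{Proof of Proposition~\ref{prop:grad}: Gradient near the Signal}
\label{app:grad}

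We apply Lemma~\ref{lem:main} with $L:=4$, $\epsilon:=\theta/3$, $g:=1$ (so that
$\bS=\bI$), and
\[
r(\ba,\bu):=2\Big(2|\ba^T\bu|-\frac{|\ba^T\bx|}{\delta}\Big)_+ .
\]
This function is convex in $\bu$ and at most $4|\ba^T\bu|$. For $s,t\ge0$ we have
$(s-t)_+\le(1+s)^2/(1+t)$, because the left side vanishes unless $t<s$. Use this with
$s=2|\ba^T\bu|$ and $t=|\ba^T\bx|/\delta$. For $\bu\in2\cB$, Cauchy--Schwarz gives
\[
\mE[r(\ba,\bu)^2]\le
4\Big(\mE\big[(1+4|\xi|)^8\big]\cdot\mE\big[(1+|\xi|/\delta)^{-4}\big]\Big)^{1/2} .
\]
The right side depends only on $\delta$, and it tends to $0$ with $\delta$ by dominated
convergence. Fix $\delta\in(0,1)$ so that it is at most $\epsilon^2$. Then
\eqref{eq:hyp} holds, and we work on the event given by the lemma.

At $\bz=\bx$, both sides of \eqref{eq:grad} vanish. Otherwise let $\bh:=\bz-\bx$ with
$0<\|\bh\|\le\delta$, and set
\[
\bu:=\frac{\bh}{\|\bh\|},\qquad
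b_i:=\frac{\ba_i^T\bz-y_i\sgn(\ba_i^T\bz)}{\|\bh\|} .
\]
By \eqref{eq:hinge} with $p=\ba_i^T\bx$ and $q=\ba_i^T\bh$,
\[
|b_i-\ba_i^T\bu|
=\frac{\big|p-|p|\sgn(p+q)\big|}{\|\bh\|}
\le2\Big(2|\ba_i^T\bu|-\frac{y_i}{\|\bh\|}\Big)_+
\le r(\ba_i,\bu).
\]
Thus \eqref{eq:admissible} holds. Since
$\frac1m\sum_ib_i\ba_i=\nabla\ell(\bz)/\|\bh\|$, multiplying \eqref{eq:main} by
$\|\bh\|$ gives $\|\nabla\ell(\bz)-\bh\|\le3\epsilon\|\bh\|=\theta\|\bh\|$. \qed

\end{document}
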